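# Memory lower bounds for differential privacy in distribution and instance-based noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted server compresses a database of $n$ records with $D$ binary attributes into $M$ bits. It is later asked for the counts of $d$ of the attributes. For $(\epsilon,\delta)$-differential privacy, it is enough to store the $D$ counts and to add Gaussian noise of size about $\sqrt d/\epsilon$. We study the same task under differential privacy *in distribution*, the stronger notion of Canard and Olivier, and we allow arbitrary instance-based noise. We assume that $\epsilon\le1$, that $d$ is large, that $n$ and $D$ exceed fixed polynomials in $d/\epsilon$, and that $M\le nD$ is at least twice the size of the counts.

For $\delta=0$, where the notion is pure privacy, we prove that the optimal error per count on a uniformly random database is
$$\min\Big\{\frac d\epsilon,\ \frac{\sqrt d}{\epsilon}+\sqrt{\frac{d\,nD}{\epsilon M}}\Big\},$$
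up to a factor $O(\log^2(nD))$. So a server cannot beat the Laplace mechanism by more than a constant factor unless it stores an $\epsilon/d$ fraction of the database. This gives an unconditional exponential gap in memory between pure and approximate privacy, for counting queries.

For $0<\delta\le\epsilon/2$, the lower bound without the term $\sqrt d/\epsilon$ holds for every deterministic summary. In contrast, the counts and one secretly sampled record give the Gaussian error, up to a logarithmic factor.

## 1 Introduction

### 1.1 Context and related work

Canard and Olivier [4] call a mechanism $(\epsilon,\delta)$-differentially private *in distribution* if, with probability $1-\delta$, its privacy loss is at most $\epsilon$ against all neighboring databases at once. This is a one-sided form of probabilistic differential privacy [14], which is known to be strictly stronger than $(\epsilon,\delta)$-differential privacy [11]. For $\delta=0$ it is pure differential privacy.

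For real-valued queries, it is shown in [4] that the Gaussian mechanism has this property. That paper also studies *instance-based noise* $f(x)+Z_x$, following [17]. Its noise is tuned by a short description of the database, its level of sensitivity, and it suggests that a trusted server can work with little storage. It also suggests that its results extend to other ranges. We ask how far this approach can go for vector queries. How much must a server remember about the instance in order to add less noise than the Laplace mechanism?

With unlimited memory, the error for $d$ counts is well understood. Up to logarithmic factors, it is $\sqrt d/\epsilon$ per count under approximate privacy and $d/\epsilon$ under pure privacy, in the worst case [3, 12, 20]. On subgaussian data, pure privacy also reaches the smaller rate, by methods that examine every record [2, 13].

The closest works to ours are two memory lower bounds for approximate privacy. Dinur, Stemmer, Woodruff and Zhou [6] introduced the model we use, in which the query arrives after the data have been compressed. They separated private from non-private memory under a cryptographic assumption, for a problem built from encryption. Epasto, Lyu and Manurangsi [9] gave an unconditional separation for promise problems on streams, under user-level privacy. Their bound is nearly tight in one range of parameters. Neither result distinguishes between notions of privacy, and neither gives a bound for our task, for which approximate privacy needs no extra memory. We know of no earlier trade-off between memory and error for counting queries under pure privacy or privacy in distribution.

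### 1.2 Details on our contributions

Let $p=M/(nD)$ be the size of the summary relative to the database. The first two results below assume the size conditions $(*)$ of Section 2.3, and measure the error on uniformly random databases.

* **A lower bound (Theorem 4).** A server has error $\Omega(\min\{d/\epsilon,\sqrt{d/(\epsilon p)}\})$ if it is purely private, whatever its summary. The same holds if it is private in distribution with $\delta\le\epsilon/2$ and its summary is deterministic. There is no restriction on the noise or on the running time.
* **A matching algorithm for $\delta=0$ (Theorem 10).** It attains our lower bound for pure privacy in all the parameters $d,\epsilon,M$, up to a factor $O(\log^2(nD))$.
* **One random record suffices for $\delta>0$ (Proposition 9).** From the counts and one secretly sampled record, a server can be private in distribution with error $O(\sqrt{d\log(n/\epsilon\delta)}/\epsilon)$ on every database. So the assumption of a deterministic summary cannot be removed.

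The lower bound is a tracing argument in the tradition of [3, 7], carried out on exponentially rare events. A record that happens to be strongly correlated with the noise suffers a large privacy loss. Approximate privacy may ignore this event, but the stronger notions may not, and a server with little memory cannot detect it. To handle such rare events we prove a decomposition into almost-product measures with *multiplicative* error (Lemma 6).

### 1.3 Organization of the paper

Section 2 fixes the model. Section 3 proves the lower bound. Section 4 gives the two algorithms, an example, and the limits of our results. The proofs omitted from these sections are in the appendix.

## 2 Differential privacy with bounded memory

### 2.1 Databases and counting queries

A database is a tuple $x=(x_1,\dots,x_n)$ of records in $\{-1,1\}^D$. We write $x\sim x'$ when $x$ and $x'$ differ in at most one record. The vector of counts is $f(x)=\sum_ix_i$. It takes
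$$M_0=D\lceil\log_2(n+1)\rceil$$
bits to store. A query is a set $Q\subset[D]$ of size $d$, and its exact answer is the restriction $f_Q(x)\in\mathbb R^Q$.

### 2.2 Notions of privacy

**Definition 1** A mechanism $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if $\mathbb P(\mathcal A(x)\in T)\le e^\epsilon\,\mathbb P(\mathcal A(x')\in T)+\delta$ for all $x\sim x'$ and all events $T$. When $\delta=0$, it is *$\epsilon$-differentially private*, or *purely private*.

**Definition 2 ([4])** A mechanism $\mathcal A$ is *$(\epsilon,\delta)$-differentially private in distribution* if for each $x$ there is an event $E_x$ with $\mathbb P(\mathcal A(x)\notin E_x)\le\delta$ and
$$\mathbb P(\mathcal A(x)\in T\cap E_x)\le e^\epsilon\,\mathbb P(\mathcal A(x')\in T)\quad\text{for all }x'\sim x\text{ and all }T.$$

There are finitely many databases, so this is equivalent to the form given in [4]: the densities satisfy $g_x\le e^\epsilon g_{x'}$ on $E_x$. Definition 2 implies Definition 1, and they coincide for $\delta=0$.

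### 2.3 Servers and summaries

**Definition 3** A *server with memory $M$* first computes from $x$, possibly at random, a *summary*. This is a word of a prefix-free binary code, of expected length at most $M$. The server then receives $Q$ and computes $\mathcal A_Q(x)\in\mathbb R^Q$ from $Q$, the summary and fresh random coins. It satisfies a notion of privacy if $\mathcal A_Q$ does for each fixed $Q$. Its error is
$$\mathrm{err}=\frac1d\,\mathbb E\,\|\mathcal A_Q(x)-f_Q(x)\|_1,$$
where $x$ and $Q$ are independent and uniform.

The summary itself is never published. Privacy is required on all databases. A lower bound on $\mathrm{err}$ is also a lower bound on the worst-case error.

With memory $M_0$, the Laplace mechanism is $\epsilon$-differentially private with error $2d/\epsilon$. With the same memory, the Gaussian mechanism is $(\epsilon,\delta)$-differentially private with error $O(\sqrt{d\log(1/\delta)}/\epsilon)$, for $\epsilon\le1$ and $0<\delta\le1/2$.

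Our two theorems assume the following, where $d_0$ is a large absolute constant:
$$0<\epsilon\le1,\qquad d\ge d_0,\qquad n\ge \frac{d^4}{\epsilon^2},\qquad D\ge\frac{4000\,d^7}{\epsilon^3},\qquad 2M_0\le M\le nD.\tag{$*$}$$
Throughout, $p=M/(nD)$.

## 3 A lower bound for instance-based noise

### 3.1 Main statement

**Theorem 4** *There is an absolute constant $c>0$ such that, under $(*)$, every server with memory $M$ satisfies the following.*

*(a) If it is $\epsilon$-differentially private, then*
$$\mathrm{err}\ge c\,\min\Big\{\frac d\epsilon,\ \frac{\sqrt d}\epsilon+\sqrt{\frac d{\epsilon p}}\Big\}.$$

*(b) If its summary is a deterministic function of $x$, and it is $(\epsilon,\delta)$-differentially private in distribution with $\delta\le\epsilon/2$, then*
$$\mathrm{err}\ge c\,\min\Big\{\frac d\epsilon,\ \sqrt{\frac d{\epsilon p}}\Big\}.$$

**Remark 5**

* When $M\le\epsilon nD/d$, both bounds equal $cd/\epsilon$. The Laplace mechanism is then optimal up to a constant factor.
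* Part (b) covers every mechanism $f_Q(x)+Z_x$ in which the law of the noise is selected by $Q$ and by a statistic of $x$ that does not depend on $Q$. The summary consists of the counts and that statistic. In particular, under $(*)$, the Gaussian mechanism of [4, Proposition 11] needs noise $\Omega(d/\epsilon)$ to be private in distribution on $d$ counts. So does any other data-independent noise.
* The proof uses the memory bound only through the mutual information between $x$ and the summary. Hence (a) still holds if the server keeps a secret random seed of any finite length for free.

### 3.2 Splitting a distribution into almost-product pieces

Let $z$ be a random vector in $\{-1,1\}^D$, and let $U\subset\{-1,1\}^D$ have positive probability. With $m=\mathbb E[z\mid z\in U]$, put
$$\gamma_J=\mathbb E\Big[\prod_{j\in J}(z_j-m_j)\ \Big|\ z\in U\Big],\qquad \Gamma(U,Q)=\sum_{\emptyset\ne J\subset Q}|\gamma_J|.$$
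Take functions $k_j:\{-1,1\}\to[\frac12,\frac32]$, and let $\bar k_j=\mathbb E[k_j(z_j)\mid z\in U]$. Then $k_j(z_j)/\bar k_j=1+\alpha_j(z_j-m_j)$ with $|\alpha_j|\le1$. Expanding the product gives
$$\Big|\,\mathbb E\Big[\prod_{j\in Q}\frac{k_j(z_j)}{\bar k_j}\ \Big|\ z\in U\Big]-1\Big|\le\Gamma(U,Q).\tag{1}$$
The error in (1) is multiplicative, and the functions $k_j$ may be chosen after $Q$. We need both features.

**Lemma 6** *Let $D\ge d^2$ and $H\ge64d^4$. The support of any distribution on $\{-1,1\}^D$ has a partition, of entropy at most $H$ nats, in which every cell $U$ satisfies*
$$\mathbb E_Q\,\Gamma(U,Q)\le\frac{14\,d^2}{\sqrt H}.$$

The proof, in Appendix 5.1, is an energy-increment argument that makes every cell subgaussian. The lemma is a relative of the pinning lemma [16, 18] and of the decompositions of Austin [1] and Eldan [8]. Pinning gives an additive error, which is too coarse for events of probability $e^{-\Theta(d)}$.

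### 3.3 Proof of Theorem 4

We may assume that $\mathrm{err}$ is finite. Set
$$R=16\,\mathrm{err}+1,\qquad H=(42d^3/\epsilon)^2,\qquad \eta=\epsilon/(3d).$$
The main step is to show, in both cases, that
$$\frac{\rho d}{4R}\le6\epsilon+6\rho^2pd\qquad\text{for all }0<\rho\le\tfrac14.\tag{2}$$

**The real experiment.** Draw $x$, $Q$, an index $i\in[n]$ and thresholds $\tau\in[-R,R]^D$, independently and uniformly. Let $s$ be the summary together with $f(x)$, and let $y$ be the answer. Write
$$z=x_i,\qquad w=y-f_Q(x),\qquad v=w+z_Q .$$

For each value of $(i,s)$, apply Lemma 6 to the conditional law of $z$. Let $U$ be the cell containing $z$, and let $m=\mathbb E[z\mid i,s,U]$. Put $\mathcal F=(i,s,U,Q,y,\tau)$.

Given $(i,s)$, the triple $(Q,y,\tau)$ is independent of $x$. So the law of $z$ given $\mathcal F$ is its law given $(i,s,U)$, and (1) applies conditionally on $\mathcal F$. Moreover $w$ is a function of $\mathcal F$, and $\Gamma=\Gamma(U,Q)$ satisfies $\mathbb E\,\Gamma\le\eta$.

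For $j\in Q$, define
$$\psi_j=\mathrm{sign}(v_j-\tau_j),\qquad \chi_j=1_{\{|w_j-\tau_j|<1\}},\qquad b_j=(1-\chi_j)\,\mathrm{sign}(w_j-\tau_j).$$
Almost surely, $z_j\psi_j=\chi_j+b_jz_j$. Its conditional mean given $\mathcal F$ is
$$a_j=\chi_j+b_jm_j.$$
Sums and products over $j$ run over $Q$. Let $B=\sum_jb_jm_j$. The next claim, proved in Appendix 5.1, is where the memory bound is used.

**Claim 7** *We have $\ \mathbb E\sum_jm_j^2\le3pd+\epsilon$, $\ |\mathbb EB|\le\epsilon$, and $\ \mathbb EB^2\le3pd+3\epsilon$.*

**The null experiment.** Let $x^0$ be $x$ with its $i$-th record replaced by $(1,\dots,1)$. Draw $(i,x,Q,\tau)$ as before, but draw $y$ from the law of $\mathcal A_Q(x^0)$. In case (b), condition this law on the event $E_{x^0}$ of Definition 2. Define $z,w,v,\psi,\chi,b$ by the same formulas, and write $\mathbb E_0$ for expectations.

In this experiment $z$ is uniform and independent of $(i,(x_l)_{l\neq i},Q,v,\tau)$. Therefore
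$$\mathbb E_0\prod_j(1+\rho z_j\psi_j)=\mathbb E_0\prod_j(1-\rho z_j\psi_j)=1.\tag{3}$$

Privacy compares the two laws of $(i,x,Q,y,\tau)$:

* in case (a), each has density at most $e^\epsilon$ with respect to the other;
* in case (b), the null law has density at most $e^\epsilon/(1-\delta)\le e^{2\epsilon}$ with respect to the real law.

Thus $\|w\|_1$ has mean at most $8d\cdot\mathrm{err}$ in both experiments. By Markov's inequality, the expected number of $j\in Q$ with $|w_j|\le R-1$ is at least $d/2$. For such a $j$, we have $\chi_j=1$ with probability $1/R$ over $\tau_j$. Hence
$$\mathbb E\sum_j\chi_j\ge\frac d{2R},\qquad\mathbb E_0\sum_j\chi_j\ge\frac d{2R}.\tag{4}$$

**Proof of (2) in case (a).** Let $K=\prod_j(1+\rho z_j\psi_j)$. By (3) and privacy, $\mathbb EK\le e^\epsilon$. By (1),
$$\mathbb E[K\mid\mathcal F]=(1+\xi)\prod_j(1+\rho a_j),\qquad|\xi|\le\Gamma.$$
Each ratio in (1) is at least $1/3$, so $1+\xi\ge3^{-d}$. Treating $\Gamma\le\frac12$ and $\Gamma>\frac12$ separately, we get $\ln(1+\xi)\ge-3d\,\Gamma$.

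We now use Jensen's inequality, the bound $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, and $a_j^2\le\chi_j+m_j^2$:
$$\epsilon\ge\mathbb E\ln\mathbb E[K\mid\mathcal F]\ge(\rho-\rho^2)\,\mathbb E\sum_j\chi_j+\rho\,\mathbb EB-\rho^2\,\mathbb E\sum_jm_j^2-3d\eta.$$
Together with (4) and Claim 7, this gives (2).

**Proof of (2) in case (b).** Privacy now compares the experiments in the other direction only, so we reverse the test. Let
$$K=\prod_j(1-\rho z_j\psi_j),\qquad\bar K=\prod_j(1-\rho a_j).$$
The summary is deterministic, so $s$, $U$ and $m$ are functions of $(i,x)$. Therefore $a_j$, $B$ and $\bar K$ are functions of $(i,x,Q,y,\tau)$, and are defined in the null experiment too.

By (1), $\mathbb E[K/\bar K]\le1+\eta$. By privacy, $\mathbb E_0[K/\bar K]\le e^{2\epsilon}(1+\eta)$. By (3), $K$ is a probability density with respect to the null law. Jensen's inequality for this density, and $-\ln\bar K\ge\rho\sum_ja_j$, give
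$$\rho\,\mathbb E_0\Big[K\sum_ja_j\Big]\le2\epsilon+\eta.\tag{5}$$

The summary is formed before $Q$ is known, so only the $j$-th factor of $K$ has a noticeable effect on $a_j$. This is the next claim, proved in Appendix 5.1.

**Claim 8** *We have $\ \Big|\mathbb E_0\big[K\sum_ja_j\big]-\mathbb E_0\sum_j(1-\rho z_j\psi_j)a_j\Big|\le\epsilon$.*

Since $z_j\psi_ja_j=\chi_j+(1-\chi_j)z_jm_j$ and $\rho\le\frac14$,
$$(1-\rho z_j\psi_j)a_j\ge\tfrac12\chi_j+b_jm_j-\rho z_jm_j.$$
We bound the null expectations of the three resulting sums.

* The first is bounded by (4).
* For the second, let $r\le e^{2\epsilon}$ be the density of the null law with respect to the real law. Then $\mathbb E(r-1)^2\le e^{2\epsilon}-1\le8\epsilon$. By Cauchy–Schwarz,
$$|\mathbb E_0B-\mathbb EB|\le\sqrt{8\epsilon\,\mathbb EB^2}\le2\epsilon/\rho+\rho\,\mathbb EB^2.$$
* For the third, $(i,x,Q)$ has the same law in both experiments. So $\mathbb E_0\sum_jz_jm_j=\mathbb E\sum_jm_j^2$.

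Inserting these bounds and Claims 7 and 8 into (5), we obtain
$$\frac{\rho d}{4R}\le4\epsilon+\eta+2\rho\epsilon+\rho^2(6pd+4\epsilon),$$
which implies (2).

**Conclusion.** Take $\rho=\min\{\frac14,\sqrt{\epsilon/(pd)}\}$ in (2). This yields
$$R\ge\frac1{192}\min\Big\{\frac d\epsilon,\sqrt{\frac d{\epsilon p}}\Big\}.$$
The right side is at least $\sqrt d/192$, which is at least $2$ for $d\ge d_0$. So $\mathrm{err}\ge R/32$, and (b) follows.

For (a) we add the usual tracing bound. Let $Y=\sum_jz_j\psi_j$. By (4) and Claim 7, $\mathbb EY\ge d/(2R)-\epsilon$. Since $\mathbb E_0Y=0$ and $\mathbb E_0Y^2=d$, privacy gives $\mathbb EY\le(e^\epsilon-1)\sqrt d\le2\epsilon\sqrt d$. Hence $R\ge\sqrt d/(6\epsilon)$. The two lower bounds on $R$ together give (a). ■

## 4 Reducing error with memory

### 4.1 Privacy in distribution from one random record

Gaussian noise violates Definition 2 because a new record pointing away from the noise makes the output much less likely. We restore the missing probability by occasionally adding noise along a record of the database. Very little probability is missing, so one sampled record is enough.

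> **Algorithm 1: Gaussian noise with one stored record**
>
> **Parameters:** $\beta=\epsilon\delta/16$, $\ t=\sqrt{8\ln(2n/\beta)}$, $\ \sigma=4t\sqrt d/\epsilon$.
>
> **Summary:** $f(x)$ and $x_I$, for a uniformly random $I\in[n]$.
>
> **Answer to $Q$:**
> 1. Draw $G\sim N(0,\mathrm{Id}_d)$, $\xi\sim N(0,1)$ and $\zeta\sim\mathrm{Bernoulli}(\beta)$ independently.
> 2. Return $f_Q(x)+\sigma\big(G+\zeta\xi\,(x_I)_Q/\sqrt d\big)$.

**Proposition 9** *Let $0<\epsilon\le1$ and $0<\delta\le\frac12$, and let $n$ and $d\le D$ be arbitrary. Algorithm 1 has memory $M_0+D$ and is $(\epsilon,\delta)$-differentially private in distribution. For every $x$ and $Q$, its expected error per count is $O(\sqrt{d\log(n/\epsilon\delta)}/\epsilon)$.*

The proof is in Appendix 5.2. A server can also run Algorithm 1 from a deterministic summary of $nD$ bits, by storing $x$ and drawing $I$ at query time. So for constant $\epsilon$ and inverse-polynomial $\delta$, Theorem 4(b) is tight at $M=nD$ up to a factor $O(\sqrt{\log n})$.

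### 4.2 A matching algorithm for pure privacy

A server holding the whole database can truncate the projections $\langle\theta,(x_i)_Q\rangle$ in every direction $\theta$, as in robust mean estimation [5], and then use the exponential mechanism [15]. Our server knows the exact sum of these projections. It estimates only the parts to be truncated, from a few stored coordinates of each record.

We use two further devices. A soft maximum over $\theta$ turns bounds on exponential moments into pure privacy, even though the estimates sometimes fail. A randomized telescoping sum, borrowed from multilevel Monte Carlo [10, 19], gives the right dependence on $\epsilon$.

Let $\kappa\le1/288$ be a small absolute constant, and set
$$L=\lceil2\ln(nD)\rceil,\qquad p_0=\frac{\kappa p}{L^2},\qquad\lambda=\kappa\min\Big\{\frac\epsilon{\sqrt{dL}},\ \frac1L\sqrt{\frac{\epsilon p_0}d}\Big\}.$$
For $k\ge0$, set
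$$r_k=4^k\max\{p_0,L/d\},\qquad q_k=p_0/r_k,\qquad t_k=3\lambda\sqrt{dL/r_k}.$$
Let $k^*$ be the least $k\ge0$ with $t_k\le\epsilon/8$. Let $h_k(u)=\mathrm{sign}(u)\max\{|u|-t_k,0\}$ be the part of $u$ that exceeds $t_k$.

An *$r$-sample* of a record $z$ keeps each coordinate independently with probability $r$. For $\theta\in\Theta=\{-\lambda,\lambda\}^Q$, it gives the unbiased estimate $r^{-1}\sum_{j\in Q\text{ kept}}\theta_jz_j$ of $\langle\theta,z_Q\rangle$.

> **Algorithm 2: Instance-based noise from sampled coordinates**
>
> If $\lambda d\le\epsilon$, use the Laplace mechanism. Otherwise proceed as follows.
>
> **Summary** (all draws are independent):
> 1. Store $f(x)$.
> 2. For each $i$ and $0\le k\le k^*$, draw $\zeta_{ik}\sim\mathrm{Bernoulli}(q_k)$.
> 3. If $\zeta_{ik}=1$, store an $r_k$-sample of $x_i$ and, when $k\ge1$, an $r_{k-1}$-sample of $x_i$.
>
> **Answer to $Q$:**
> 1. For $\theta\in\Theta$, let $\hat\mu_{ik}$ and $\hat\mu'_{ik}$ be the estimates given by these two samples. Set
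> $$C_i(\theta)=\sum_{k=0}^{k^*}\frac{\zeta_{ik}}{q_k}\big(h_k(\hat\mu_{ik})-h_{k-1}(\hat\mu'_{ik})\big),$$
> where the second term is omitted for $k=0$.
> 2. Return $y\in\mathbb R^Q$ with density proportional to
> $$\Big(\sum_{\theta\in\Theta}\exp\Big(\langle\theta,y-f_Q(x)\rangle+\sum_iC_i(\theta)\Big)\Big)^{-1}.$$

**Theorem 10** *Under $(*)$, Algorithm 2 has memory at most $M$ and is $\epsilon$-differentially private on all databases. Its error on uniformly random databases satisfies*
$$\mathrm{err}=O\Big(\log^2(nD)\cdot\min\Big\{\frac d\epsilon,\ \frac{\sqrt d}\epsilon+\sqrt{\frac d{\epsilon p}}\Big\}\Big).$$

The proof is in Appendix 5.3.

### 4.3 The bounds on an example

**Example 11** Let $n$ be large, $\epsilon=1$, $\delta=n^{-2}$, $d=\lceil\ln^{30}n\rceil$ and $D=4000d^7$. We ask for $\mathrm{err}\le d^{0.6}$. By Proposition 9 and Theorem 10, memory $nD$ is enough in each of the four settings below. The lower bounds come from Theorem 4.

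| Privacy | Summary | Memory needed |
|---|---|---|
| $(\epsilon,\delta)$ | deterministic | $\mathrm{polylog}\,n$ |
| $(\epsilon,\delta)$ in distribution | randomized | $\mathrm{polylog}\,n$ |
| $(\epsilon,\delta)$ in distribution | deterministic | $\Omega(nD/d^{0.2})$ |
| pure | randomized | $\Omega(nD/d^{0.2})$ |

### 4.4 A few remarks about the scope of the results

The lower bound relies on $Q$ being chosen among many attributes after the summary is formed. Some condition on $D$ is necessary in Theorem 4(a): if $D=d$, the server can compute its private answer in advance and store a rounded copy. We have not optimized the exponents in $(*)$.

Algorithm 2 uses a sum of $2^d$ terms, and we make no claim about its running time. Its accuracy cannot hold on all databases, because of the worst-case bound $\Omega(d/\epsilon)$ for pure privacy.

For deterministic summaries with $\delta>0$, we match Theorem 4(b) only at the two ends of the range of $M$. We do not know the optimal error in between.

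## 5 Appendix

### 5.1 Proofs for the lower bound

**Proof of Lemma 6** Write $m_T=\mathbb E[z\mid z\in T]$. Among the finitely many partitions $\mathcal P$ of the support, choose one that maximizes
$$\frac1D\sum_{U\in\mathcal P}\mathbb P(U)\,\|m_U\|_2^2-\frac{\mathrm{Ent}(\mathcal P)}H.$$
The trivial partition has a nonnegative value, and the first term is at most $1$. Hence $\mathrm{Ent}(\mathcal P)\le H$.

Fix a cell $U$ with mean $m$, and a set $T\subset U$ of conditional probability $q\in(0,1)$. Splitting $T$ off increases the first term by at least $\mathbb P(U)\,q\|m_T-m\|_2^2/D$. It increases the entropy by at most $\mathbb P(U)\,q\ln(e/q)$. By maximality,
$$\|m_T-m\|_2^2\le\frac DH\ln\frac eq.\tag{6}$$
This is also true for $q=1$.

Let $z,z'$ be independent with the conditional law on $U$, and put $\Lambda=\langle z-m,z'-m\rangle/D$. Fix $z'$ and $t>0$, and suppose that $T=\{z:\Lambda>t\}$ has conditional probability $q>0$. Since $\|z'-m\|_2\le2\sqrt D$, (6) gives
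$$t\le\langle m_T-m,z'-m\rangle/D\le2\sqrt{\ln(e/q)/H}.$$
The same argument applies to $-\Lambda$. So $\mathbb P(|\Lambda|>t)\le2e\cdot e^{-Ht^2/4}$. Integrating, we get
$$\mathbb E|\Lambda|^k\le2e\,k!\,(4/H)^{k/2}\qquad\text{for }k\ge2.$$

On the other hand, for $k\le d$,
$$\mathbb E\Lambda^k=D^{-k}\sum_{j_1,\dots,j_k}\Big(\mathbb E\prod_{l=1}^k(z_{j_l}-m_{j_l})\Big)^2\ge\frac12\binom Dk^{-1}\sum_{|J|=k}\gamma_J^2 .$$
Here we kept only the tuples with distinct entries, which are at least half of all tuples because $D\ge d^2$. So the average of $|\gamma_J|$ over the $k$-subsets of $[D]$ is at most $2\sqrt{e\,k!}\,(4/H)^{k/4}$.

For $|J|=1$ we have $\gamma_J=0$. Put $u=d(4/H)^{1/4}\le\frac12$. Since $\binom dk\sqrt{k!}\le d^k$,
$$\mathbb E_Q\Gamma(U,Q)\le2\sqrt e\sum_{k\ge2}u^k\le4\sqrt e\,u^2\le\frac{14d^2}{\sqrt H}.\qquad■$$

**Proof of Claim 7** The variable $s$ carries at most $M+M_0\le\frac32M$ bits of information about $x$. The records are independent, so in nats,
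$$I(z;s,U\mid i)\le\frac{I(x;s)}n+H\le\frac{3M}{2n}+H.$$
A law on the cube with mean $m$ has relative entropy at least $\|m\|_2^2/2$ with respect to the uniform law. This follows from subadditivity of entropy and Pinsker's inequality in each coordinate. Thus $\mathbb E\|m\|_2^2\le3M/n+2H$. Since $Q$ is independent of $m$, the condition on $D$ in $(*)$ gives
$$\mathbb E\sum_{j\in Q}m_j^2\le3pd+\frac{2dH}D\le3pd+\epsilon.$$

Next let $V=\sum_jb_jz_j$, so that $B=\mathbb E[V\mid\mathcal F]$. The index $i$ is independent of $(x,Q,b)$. Averaging over $i$ therefore replaces $z_j$ by $\frac1n\sum_ix_{ij}$, and $z_jz_l$ by $\frac1n\sum_ix_{ij}x_{il}$ for $j\ne l$. These averages are independent of $Q$, and each has mean absolute value at most $n^{-1/2}$. As $|b_j|\le1$ and $d^2/\sqrt n\le\epsilon$, we obtain
$$|\mathbb EB|=|\mathbb EV|\le\epsilon,\qquad\mathbb EV^2\le\mathbb E\sum_jb_j^2+\epsilon.$$

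Finally,
$$\mathbb E[V^2\mid\mathcal F]=B^2+\sum_jb_j^2(1-m_j^2)+\sum_{j\ne l}b_jb_l\gamma_{\{j,l\}}\ge B^2+\sum_jb_j^2-\sum_jm_j^2-2\Gamma.$$
Taking expectations gives $\mathbb EB^2\le(3pd+\epsilon)+\epsilon+2\eta\le3pd+3\epsilon$. ■

**Proof of Claim 8** We use the standard second-moment computation for a sparse planted signal. Fix $j\in[D]$. In the null experiment, condition on $i$, on the records other than $x_i$, and on the event $j\in Q$. Then $z$ is uniform and independent of $\omega=(Q,v,\tau)$, and $m_j$ is a function of $z$.

Let $W_1(\omega),\dots,W_4(\omega)$ be the indicators that $v_j-\tau_j$ lies in $(-\infty,-2)$, $(-2,0)$, $(0,2)$ and $(2,\infty)$ respectively. Together with $z_j$, they determine $\psi_j$, $\chi_j$ and $b_j$. So almost surely
$$(1-\rho z_j\psi_j)a_j=\sum_{\ell=1}^4\varphi_\ell(z)W_\ell(\omega),\qquad\text{with }|\varphi_\ell|\le\tfrac32.$$
Let
$$K_{-j}=\prod_{l\in Q\setminus\{j\}}(1-\rho z_l\psi_l),\qquad G_\ell(z)=\mathbb E_\omega[W_\ell\,(K_{-j}-1)].$$
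The conditional expectation of $Ka_j-(1-\rho z_j\psi_j)a_j$ is then $\sum_\ell\mathbb E_z[\varphi_\ell G_\ell]$.

Let primes denote an independent copy of $\omega$. Averaging over $z$ first gives
$$\mathbb E_zG_\ell^2=\mathbb E\Big[W_\ell W'_\ell\Big(\prod_{l\in(Q\cap Q')\setminus\{j\}}(1+\rho^2\psi_l\psi'_l)-1\Big)\Big]\le\mathbb E(1+\rho^2)^{|Q\cap Q'|-1}-1.$$
A fixed set $J$ not containing $j$ lies in $Q'$ with probability at most $(d/D)^{|J|}$. Expanding over $J\subset Q\setminus\{j\}$, we bound the right side by $(1+\rho^2d/D)^d-1\le d^2/D$.

So the conditional difference is at most $6d/\sqrt D$ in absolute value. Multiply by $\mathbb P(j\in Q)$ and sum over $j\in[D]$. The total is at most $6d^2/\sqrt D\le\epsilon$. ■

### 5.2 Proofs relative to Algorithm 1

**Proof of Proposition 9** The memory bound is immediate. Each coordinate of the noise is centered with variance at most $2\sigma^2$, which gives the error bound.

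For privacy, put
$$u_i=(x_i)_Q/\sqrt d,\qquad \omega=(y-f_Q(x))/\sigma,\qquad a=\sqrt d/\sigma=\epsilon/(4t).$$
Let $\phi$ be the standard Gaussian density on $\mathbb R^Q$. Let $r(v)=2^{-1/2}e^{v^2/4}$ be the density of $N(0,2)$ with respect to $N(0,1)$. The output density satisfies
$$\sigma^dg_x(y)=\phi(\omega)\Big(1-\beta+\frac\beta n\sum_ir(\langle\omega,u_i\rangle)\Big).$$
Define
$$E_x=\Big\{y:\ \max_i|\langle\omega,u_i\rangle|\le t\ \text{ and }\ \frac\beta n\sum_ir(\langle\omega,u_i\rangle)\le\frac\epsilon4\Big\}.$$
When $\zeta=0$, the vector $\omega$ is standard Gaussian and each $r(\langle\omega,u_i\rangle)$ has mean $1$. A union bound and Markov's inequality give
$$\mathbb P(\mathcal A_Q(x)\notin E_x)\le\beta+2ne^{-t^2/2}+4\beta/\epsilon\le\delta.$$

Let $y\in E_x$, so that $\sigma^dg_x(y)\le e^{\epsilon/4}\phi(\omega)$. Let $x'$ be obtained by replacing $x_i$ with any record $z$. Put
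$$u=z_Q/\sqrt d,\qquad \omega'=(y-f_Q(x'))/\sigma=\omega+a(u_i-u),\qquad v=\langle\omega',u\rangle.$$
Since $u$ and $u_i$ are unit vectors,
$$\ln\frac{\phi(\omega')}{\phi(\omega)}=-\frac a2\langle u_i-u,\omega+\omega'\rangle=av-a\langle\omega,u_i\rangle\ge av-\frac\epsilon4.$$
Keeping only the term of the new record in the sum over records, we get
$$\sigma^dg_{x'}(y)\ge e^{-\epsilon/4}\phi(\omega)\,F,\qquad F=e^{av}\Big(1-\beta+\frac\beta nr(v)\Big).$$

* If $v\ge-t$, then $F\ge e^{-\epsilon/4}(1-\beta)\ge e^{-\epsilon/2}$.
* If $v<-t$, then $a\le t/8$ gives $av+v^2/4\ge t^2/8$. So $F\ge\frac\beta{\sqrt2\,n}e^{t^2/8}\ge1$.

In both cases $g_x(y)\le e^\epsilon g_{x'}(y)$. ■

### 5.3 Proofs relative to Algorithm 2

By the choice of the parameters,
$$1/\lambda=O\big(L^2(\sqrt d/\epsilon+\sqrt{d/(\epsilon p)})\big).$$
So for the error it is enough to prove $\mathrm{err}=O(\min\{d/\epsilon,1/\lambda\})$. When $\lambda d\le\epsilon$, the Laplace mechanism has all the required properties. From now on we assume $\lambda d>\epsilon$, which forces $d>L$ and hence $r_0\le1$.

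If $k^*\ge1$, then $t_{k^*}>\epsilon/16$, so $r_{k^*}\le2304\kappa^2\le1$. Thus all the sampling rates are at most $1$. It follows that $4^{k^*}\le d$, and so $k^*+1\le L$.

For $0\le k\le k^*$ we have
$$\frac{t_k^2}{q_k}=\frac{9\lambda^2dL}{p_0}\le\frac{9\kappa^2\epsilon}L,\qquad\frac{t_k}{q_k}\le3\kappa.\tag{7}$$
If $q_k=1$, the second bound follows directly from the first. If $q_k<1$, then either $k\ge1$, or $k=0$ and $t_0=3\lambda d$. In both cases $t_k>\epsilon/16$, and the first bound gives $t_k/q_k\le144\kappa^2\le3\kappa$.

Let $X$ be a sum of $d$ independent centered variables, each bounded by $\lambda/r_k$ and of variance at most $\lambda^2/r_k$. Since $r_kd\ge L$, we have $3L/t_k\le r_k/\lambda$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ then gives
$$\mathbb Ee^{\alpha X}\le\exp\Big(\frac{\alpha^2t_k^2}{9L}\Big)\qquad\text{for }|\alpha|\le\frac{3L}{t_k}.\tag{8}$$
Let $\hat\mu$ be the estimate from an $r_k$-sample of $z$. Then (8) applies to $\hat\mu-\langle\theta,z_Q\rangle$ when $z$ is fixed, and to $\hat\mu$ when $z$ is uniform.

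Define the corrected contribution of a record by
$$T_i(\theta)=\langle\theta,(x_i)_Q\rangle-C_i(\theta).$$

**Lemma 12** *For every record $x_i$ and every $\theta\in\Theta$, we have $\mathbb E\,e^{\pm2T_i(\theta)}\le e^{\epsilon/2}$. The expectation is over the draws made for that record.*

**Proof** Drop the index $i$ and put $\mu=\langle\theta,(x_i)_Q\rangle$. We may assume that all the samples are drawn, whether or not they are stored. Write $C=\sum_k\zeta_k\Delta_k/q_k$.

The expectations telescope, so $\mathbb EC=\mathbb Eh_{k^*}(\hat\mu_{k^*})$. Since $\mathbb E\hat\mu_{k^*}=\mu$, we get
$$|\mathbb ET|\le t_{k^*}\le\epsilon/8.$$

Next, $|h_k(\hat\mu_k)-\mu|\le t_k+|\hat\mu_k-\mu|$. By (8),
$$\mathbb E\exp(|h_k(\hat\mu_k)-\mu|/t_k)\le6.$$
Put $Y_k=\Delta_k$, except that $Y_0=\Delta_0-\mu$ when $q_0=1$. Then
$$\mathbb Ee^{|Y_k|/(2t_k)}\le36\quad\text{for all }k.$$
For $k\ge1$, this uses $t_{k-1}=2t_k$ and the independence of the two samples. For $k=0$ and $q_0<1$, it uses $|\mu|\le\lambda d\le t_0$.

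The variables $X_k=\zeta_kY_k/q_k$ are independent, and $T-\mathbb ET=-\sum_k(X_k-\mathbb EX_k)$. By (7), $2/q_k\le1/(4t_k)$. Also $Y_k^2\le32t_k^2e^{|Y_k|/(4t_k)}$. So for $\alpha=\pm2$,
$$\ln\mathbb Ee^{\alpha(X_k-\mathbb EX_k)}\le\mathbb E[e^{\alpha X_k}-1-\alpha X_k]\le\frac2{q_k}\mathbb E\big[Y_k^2e^{2|Y_k|/q_k}\big]\le2304\,\frac{t_k^2}{q_k}.$$
By (7), the sum over $k$ is at most $2304\cdot9\kappa^2\epsilon\le\epsilon/4$. Adding $2|\mathbb ET|\le\epsilon/4$ proves the lemma. ■

**Proof of Theorem 10**

*Step 1: memory.* The expected number of stored coordinates is at most $2nD\sum_kq_kr_k\le2Lp_0nD$. Each is written with its record index, level, sample number, position and sign, using $O(L)$ bits. An empty sample contributes $0$ to $C_i$, so the $\zeta_{ik}$ need not be stored. The list has expected length $O(\kappa M)+1$, which is at most $M/2$ for small $\kappa$. The counts take $M_0\le M/2$ bits.

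*Step 2: privacy.* Fix $Q$, an index $i$, and the other records together with their draws. Given also the draws for $x_i$, the output density is proportional to
$$G(y)=\Big(\sum_\theta\exp\Big(\langle\theta,y\rangle-\sum_lT_l(\theta)\Big)\Big)^{-1}.$$
Let $G^-$ be the same expression without $T_i$. Both are integrable, because $\sum_\theta e^{\langle\theta,y\rangle}=\prod_j2\cosh(\lambda y_j)$. The density $g^-=G^-/\int G^-$ does not depend on $x_i$ or on its draws.

Put $\varrho(y)=G(y)/G^-(y)$ and $\bar\varrho=\int\varrho\,g^-$. The output density is $g^-\varrho/\bar\varrho$.

For each $y$, the number $1/\varrho(y)$ is a weighted average of the numbers $e^{-T_i(\theta)}$. The weights do not depend on $x_i$ or on its draws. The functions $u\mapsto u^2$ and $u\mapsto u^{-2}$ are convex on $(0,\infty)$. So Lemma 12 gives first $\mathbb E\varrho(y)^{\pm2}\le e^{\epsilon/2}$, and then $\mathbb E\bar\varrho^{\,\pm2}\le e^{\epsilon/2}$. By the Cauchy–Schwarz and Jensen inequalities,
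$$e^{-\epsilon/2}\le\frac1{\mathbb E[\bar\varrho/\varrho(y)]}\le\mathbb E\Big[\frac{\varrho(y)}{\bar\varrho}\Big]\le e^{\epsilon/2}.$$
So for every value of $x_i$, the output density averaged over the draws for $x_i$ is within a factor $e^{\epsilon/2}$ of $g^-$. Two values of $x_i$ therefore give densities within a factor $e^\epsilon$ of each other. Averaging over the other draws preserves this.

*Step 3: error.* Let $x$ be uniform, and fix $Q$ and $\theta$. The variables $C_i(\theta)$ are independent.

By (8) with $\alpha=\pm3L/t_k$, an estimate from an $r_k$-sample exceeds $t_k$ in absolute value with probability at most $2e^{-2L}$. Each $C_i(\theta)$ involves at most $2L$ estimates, so
$$\mathbb P(C_i(\theta)\ne0)\le4Le^{-2L}\le n^{-2}.$$
Also $|C_i(\theta)|\le|T_i(\theta)|+|\langle\theta,(x_i)_Q\rangle|$. Lemma 12 and Cauchy–Schwarz give
$$\mathbb Ee^{|C_i(\theta)|}\le\big(2e^{\epsilon/2}\cdot2e^{2\lambda^2d}\big)^{1/2}\le4.$$
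A second use of Cauchy–Schwarz gives $\mathbb Ee^{|C_i(\theta)|/2}\le1+2/n$.

Let $W=\max_\theta|\sum_iC_i(\theta)|$. Summing over $\theta$, we get $\mathbb Ee^{W/2}\le2^de^2$, and hence $\mathbb EW\le6d$.

Given the summary, the noise $w=y-f_Q(x)$ has density at most
$$e^{2W}\prod_j\frac\lambda{\pi\cosh(\lambda w_j)}.$$
So the conditional mean of $e^{\lambda\|w\|_1/2}$ is at most $e^{2W}(8/\pi)^d\le e^{2W+d}$. Jensen's inequality gives $\lambda\,\mathbb E\|w\|_1/2\le2\,\mathbb EW+d\le13d$, that is, $\mathrm{err}\le26/\lambda$. ■
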